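\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Compactness Proof for Time Series Tests Based on Universal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko and Astola built tests of goodness of fit, serial
independence, independence and homogeneity from an arbitrary
lossless code. We derive the properties of all four tests from one
short argument. For a finite alphabet, a fixed number of samples
and a null hypothesis given by a closed set of Markov kernels of
fixed order, the level is at most $\alpha$ for every code. If the
code is universal, stationary ergodic sources that share no kernel
from the set are eventually rejected with probability 1, provided
that each supplies a positive fraction of the data. The proof uses
neither the Shannon--McMillan--Breiman theorem nor the entropy
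rate. Two of the original assertions, the level of the independence
test and the consistency of the homogeneity test, are false for
memory $m\ge1$. For these we give counterexamples and prove
corrected statements.
\end{abstract}

\textbf{keywords} universal coding, hypothesis testing, Markov
kernel, maximum likelihood, stationary and ergodic source.

\section{Introduction}

The correspondence between probabilities and codeword lengths goes
back to Shannon \cite{S}, and universal coding \cite{Fi,Ko} made it
usable when the probabilities are unknown. A statistical model can
therefore be judged by comparing its likelihood with the output of
a data compressor. Such comparisons were used for order estimation
and model identification in \cite{Ki,MGZ}. Ryabko and Astola
\cite{RA} turned them into a family of tests with a prescribed
level at every sample size; see also \cite{RAG,RAM}.

The consistency proofs that we know for these tests
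\cite{D,RA,RAG} pass through the entropy rate $h_\infty$. The limit
of the codeword length per letter is identified by the
Shannon--McMillan--Breiman theorem (or is assumed, as in \cite{D}).
Then the limit of the test statistic is computed, and an inequality
specific to the problem shows that it is positive. The shortest of
these proofs, due to D\k{e}bowski \cite[Theorem 4]{D}, concerns the
Markov order of one sequence and takes as known that $h_m>h_\infty$
for a source that is not Markov of order $m$. In this paper we give
a single self-contained argument for all the tests, in which
neither limit has to be found.

\subsection{The main idea of the proof}

Suppose that one sequence is observed and the null hypothesis says
that its letters are i.i.d. The test accepts when the best fitting
i.i.d. law describes the data almost as briefly as a universal code
does. If this happens infinitely often, take a limit point $q$ of
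the fitted laws. A universal code is asymptotically no worse than
prediction by the true conditional probabilities given the last $k$
letters. Hence $q$ is no worse either. But only the true
conditional probabilities predict that well, so they coincide with
$q$ for every $k$. Thus the source is i.i.d.

The only property of the null hypothesis used here is that its set
of parameters is closed. That is why the same argument serves for
all four problems.

The ingredients are known. Passing to a limit point of maximum
likelihood estimates is in the spirit of Wald \cite{W}. Lemma 1
below is Markov's inequality for a likelihood ratio, known in
coding through Barron's lemma \cite{Ba}, and its use for the level
is the argument of \cite{RA}. Lemma 2 is the easy half of the
sandwich of Algoet and Cover \cite{AC}. Our contribution is to
combine them so that the separate consistency proofs are no longer
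needed.

\subsection{Description of the problems}

The data are a fixed number of independent words over a finite
alphabet, and $m\ge0$ is given. In the first three problems all the
words come from one stationary ergodic source. In
\emph{goodness-of-fit testing} the hypothesis $H_0^{id}$ says that
this source equals a given source $\pi$. In \emph{testing of serial
independence} $H_0^{SI}$ says that it is Markov of order at most
$m$. In \emph{independence testing} the source is known to have
order at most $m$ and its letters are vectors; $H_0^{ind}$ says
that the coordinates of a letter are independent given the $m$
preceding letters. In \emph{homogeneity testing} each word has its
own stationary ergodic source of order at most $m$, and $H_0^{hom}$
says that these sources coincide. In every case $H_1$ is the
negation of $H_0$ within the stated class.

\subsection{Main results}

The main result of \cite{RA}, stated there as Theorems 1--5, has
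two parts for each test: i) the Type I error is at most $\alpha$
for any code, and ii) the Type II error tends to 0 for a universal
code. In ii), $\pi$ must have finite order, and in homogeneity
testing the words must have comparable lengths. Theorem 5 extends
this to i.i.d. sources on infinite alphabets by means of
partitions. (We refer to the arXiv version and keep its numbering.)

Two of these assertions cannot be proved as printed, because they
are false when $m\ge1$. They are Theorem 3 i), on independence, and
Theorem 4 ii), on homogeneity. For the first we correct the
statistic and keep the hypotheses. For the second we keep the
statistic and determine exactly which alternatives it detects; no
test of level $\alpha<1/4$ detects all of them. Everything else,
including these two assertions for $m=0$, is proved as stated in
\cite{RA}, and part ii) is obtained with probability 1.

\subsection{Outline of the paper}

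Section 2 fixes the notation and states three lemmas. Section 3
contains the Main Theorem and the four tests, and Section 4 treats
infinite alphabets. The two counterexamples are in Section 5. The
conclusion compares the argument with related work, and the proofs
are collected in the Appendix.

\section{Definitions and Auxiliary Results}

\subsection{Stochastic processes and kernels}

Let $A$ be a finite alphabet. A \emph{source} is a stationary
ergodic probability measure $\tau$ on infinite sequences over $A$.
We write $\tau(v)$ for the probability that the sequence begins
with the word $v$, which is 1 for the empty word. We put
$\tau(a|v)=\tau(va)/\tau(v)$, and $\tau(a|v)=1/|A|$ if $\tau(v)=0$.
Logarithms are binary, $0\log0=0$ and $0^0=1$. For $k\ge0$ let
\[
h_k(\tau)=-\sum_{v\in A^k}\sum_{a\in A}\tau(va)\log\tau(a|v).
\]
Let $\nu_u(v)$ be the number of possibly overlapping occurrences of
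$v$ in the word $u$. We use two standard facts. The first is
Birkhoff's ergodic theorem \cite{Bi}: with $\tau$-probability 1,
\begin{equation}\label{erg}
\nu_{x_1\ldots x_n}(v)/n\to\tau(v)\quad\mbox{for every word }v.
\end{equation}
The second is Gibbs' inequality \cite{Ga}: for distributions $p,q$
on a finite set,
\begin{equation}\label{gibbs}
D(p\|q)=\sum_{b:\,p(b)>0}p(b)\log\frac{p(b)}{q(b)}\ge0,
\quad\mbox{with equality only if }p=q.
\end{equation}

A \emph{kernel} (of order $m$) is a family $q$ of distributions
$q(\cdot|v)$ on $A$, indexed by $v\in A^m$. The kernels form a
compact set $K^{all}$, a product of simplices. For a longer word
$v$, the value $q(a|v)$ is determined by the last $m$ letters of
$v$. We say that $q$ \emph{governs} $\tau$ if
\begin{equation}\label{gov}
\tau(va)=\tau(v)\,q(a|v)\quad
\mbox{for all }a\in A,\ v\in A^k,\ k\ge m.
\end{equation}
A source is Markov of order at most $m$ exactly when some kernel
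governs it. The set of such sources is denoted by $M_m(A)$.

Let $l\ge1$ be fixed, and let sources $\tau_1,\ldots,\tau_l$
generate independent sequences. The \emph{sample}
$x=(x^1,\ldots,x^l)$ consists of their initial segments of lengths
$t_1,\ldots,t_l$. We put
\[
t=\sum_jt_j,\qquad P(x)=\prod_j\tau_j(x^j),\qquad
\nu_x(v)=\sum_j\nu_{x^j}(v).
\]
Limits are taken along any fixed sequence of vectors
$(t_1,\ldots,t_l)$ with $t\to\infty$, and $f\le o(t)$ means
$\limsup f/t\le0$. Some $t_j$ may stay bounded. This does no harm,
since for any real sequence $f(n)$
\begin{equation}\label{small}
f(n)\le o(n)\quad\mbox{implies}\quad f(t_j)\le o(t).
\end{equation}
Indeed, for each $\varepsilon>0$ we have
$f(n)\le\varepsilon n+C_\varepsilon$ for all $n$, and $t_j\le t$.

The \emph{likelihood} of a kernel is
\[
q[x]=\prod_{j=1}^l\ \prod_{m<i\le t_j}
q(x^j_i|x^j_{i-m}\ldots x^j_{i-1})
=\prod_{v\in A^m}\prod_{a\in A}q(a|v)^{\nu_x(va)}.
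\]
Put $\bar\nu_x(v)=\sum_a\nu_x(va)$. By (\ref{gibbs}), applied to
each $v$ with $\bar\nu_x(v)>0$, the likelihood is largest when
$q(a|v)=\nu_x(va)/\bar\nu_x(v)$. Therefore
\begin{equation}\label{ml}
-\log\max_{q\in K^{all}}q[x]
=-\sum_{v\in A^m}\sum_{a\in A}
\nu_x(va)\log\frac{\nu_x(va)}{\bar\nu_x(v)}
=(t-ml)\,h_m^*(x),
\end{equation}
where terms with zero count are omitted. The last equality is the
definition of the empirical entropy $h_m^*$ used in \cite{RA}.

\medskip
\textbf{Lemma 1.} \emph{Let $P$ be a distribution on a finite set,
and let $Q\ge0$ satisfy $\sum_xQ(x)\le1$. Then
$P\{x:P(x)<\alpha Q(x)\}\le\alpha$ for every $\alpha>0$.}

\medskip
\textbf{Lemma 2.} \emph{With probability 1, for every $k\ge0$ the
sample satisfies}
\[
-\log P(x)\le\sum_jt_j\,h_k(\tau_j)+o(t).
\]

The last lemma is not needed for the Main Theorem. It serves only
to pass from equality of kernels to equality of sources.

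\medskip
\textbf{Lemma 3.} \emph{If one kernel governs the sources $\tau$
and $\sigma$, and $\tau(v)\sigma(v)>0$ for some $v\in A^m$, then
$\tau=\sigma$.}

\subsection{Codes}

A \emph{code} $\varphi$ maps words over $A$ to binary words and is
uniquely decodable on each $A^n$. Its codeword lengths obey the
Kraft inequality $\sum_{u\in A^n}2^{-|\varphi(u)|}\le1$, see
\cite{Ga}. As in \cite{RA}, a code is called \emph{universal} if
for every source $\tau$, with probability 1,
\[
|\varphi(x_1\ldots x_n)|=-\log\tau(x_1\ldots x_n)+o(n).
\]
Such codes exist \cite{Ry,RA}.

A sample is encoded word by word, so that
$|\varphi(x)|=\sum_j|\varphi(x^j)|$. Multiplying the Kraft
inequalities gives
\begin{equation}\label{kraft}
\sum_x2^{-|\varphi(x)|}\le1,
\end{equation}
where $x$ runs over the samples with given lengths. For a universal
code, (\ref{small}) gives
\begin{equation}\label{univ}
|\varphi(x)|\le-\log P(x)+o(t)\quad\mbox{with probability 1.}
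\end{equation}
Any other way of encoding samples may be used instead: the
statements about the level need only (\ref{kraft}), and those about
eventual rejection need only (\ref{univ}).

\section{Tests for a Finite Alphabet}

Throughout, $\alpha\in(0,1)$. We say that a test \emph{eventually
rejects} if, with probability 1, it accepts only finitely many
times as $t\to\infty$. By bounded convergence, the probability of
acceptance then tends to 0. Under an alternative, this probability
is the Type II error.

\subsection{Testing a closed set of kernels}

Let $K\subset K^{all}$ be nonempty and closed. \emph{The test
$T(K)$ accepts if
\begin{equation}\label{test}
-\log\max_{q\in K}q[x]-|\varphi(x)|\le\log(1/\alpha),
\end{equation}
and rejects otherwise.}

We call the sampling \emph{balanced} if there is a constant $c>0$
such that $\sum_{i:\,\tau_i=\tau_j}t_i\ge ct$ for every $j$. This
is automatic when all the words come from one source. It also holds
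when $t_j\ge ct$ for every $j$.

\medskip
\textbf{Main Theorem.} \emph{i) If some $q\in K$ governs all of
$\tau_1,\ldots,\tau_l$, then for any code and any lengths $T(K)$
rejects with probability at most $\alpha$. ii) If no $q\in K$
governs all of them, the code is universal and the sampling is
balanced, then $T(K)$ eventually rejects.}

\subsection{Goodness-of-fit testing}

Let all the words come from one source. Let $\pi$ be a given
source, and put $\pi(x)=\prod_j\pi(x^j)$. \emph{The test $T^{id}$
accepts if}
\[
-\log\pi(x)-|\varphi(x)|\le\log(1/\alpha).
\]

\textbf{Theorem 1.} \emph{i) For any $\pi$ and any code, the Type I
error of $T^{id}$ is at most $\alpha$. ii) If $\pi$ has finite
order and the code is universal, then $T^{id}$ eventually rejects
under every source $\tau\ne\pi$.}

\subsection{Testing of serial independence}

Again let all the words come from one source. \emph{The test
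$T^{SI}$ accepts if}
\[
(t-ml)\,h_m^*(x)-|\varphi(x)|\le\log(1/\alpha).
\]

\textbf{Theorem 2.} \emph{i) For any code and any source in
$M_m(A)$, the Type I error of $T^{SI}$ is at most $\alpha$. ii) If
the code is universal, then $T^{SI}$ eventually rejects under every
source outside $M_m(A)$.}

\subsection{Independence testing}

Let $A=A_1\times\cdots\times A_d$, and let the superscript $(i)$
denote the $i$th coordinate of a letter, a word or a sample. All
the words come from one source $\tau\in M_m(A)$. The hypothesis
$H_0^{ind}$ says that $\tau(\cdot|v)$ is a product distribution for
every $v\in A^m$ with $\tau(v)>0$. \emph{The test $T^{ind}$ of
\cite{RA} accepts if}
\begin{equation}\label{ind}
\sum_{i=1}^d(t-ml)\,h_m^*(x^{(i)})-|\varphi(x)|\le\log(1/\alpha).
\end{equation}
This statistic conditions each coordinate on its own past, whereas
$H_0^{ind}$ conditions on the past of all coordinates. To correct
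it, put $\nu_i(v,b)=\sum_{a:\,a^{(i)}=b}\nu_x(va)$. \emph{The test
$\hat T^{ind}$ accepts if}
\begin{equation}\label{ind2}
-\sum_{i=1}^d\sum_{v\in A^m}\sum_{b\in A_i}
\nu_i(v,b)\log\frac{\nu_i(v,b)}{\bar\nu_x(v)}
-|\varphi(x)|\le\log(1/\alpha).
\end{equation}
For $m=0$ the two tests coincide.

\medskip
\textbf{Theorem 3.} \emph{i) For any code, the Type I error of
$\hat T^{ind}$ is at most $\alpha$. The same holds for $T^{ind}$ if
$m=0$ or, more generally, if the coordinate processes are mutually
independent and Markov of order at most $m$. ii) For every $m\ge0$
and every universal code, both tests eventually reject under
$H_1^{ind}$.}

\subsection{Homogeneity testing}

Now let $l\ge2$ and $\tau_1,\ldots,\tau_l\in M_m(A)$. \emph{The
test $T^{hom}$ accepts if}
\[
(t-ml)\,h_m^*(x)-\sum_{j=1}^l|\varphi(x^j)|\le\log(1/\alpha).
\]

\textbf{Theorem 4.} \emph{i) For any code, the Type I error of
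$T^{hom}$ is at most $\alpha$. ii) Let the code be universal and
the sampling balanced. Then $T^{hom}$ eventually rejects if no
single kernel governs all the sources; otherwise it rejects with
probability at most $\alpha$ at every sample size. The first case
occurs whenever two different sources among the $\tau_j$ give
positive probability to a common word of length $m$. In particular,
for $m=0$ it occurs under every alternative.}

\section{Infinite Alphabet}

Let $A$ be a measurable space. As in \cite{RA}, we take $m=0$ and
i.i.d. sources. (For serial independence, where this would leave no
alternatives, any stationary ergodic alternative is admitted.)

Let $\Lambda_1,\Lambda_2,\ldots$ be finite measurable partitions of
$A$. In the independence problem they are products of partitions of
the coordinates. Replacing each letter by its cell in $\Lambda_i$
gives a problem of the same kind over the finite alphabet
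$\Lambda_i$. The partitions are said to \emph{discriminate} if
every alternative remains an alternative after this replacement for
at least one $i$.

Fix positive weights $\omega_i$ with sum 1, a code for each
alphabet $\Lambda_i$, and one of the four problems. \emph{The test
$\mathbf T$ rejects if, for some $i$, the corresponding test of
Section 3 over $\Lambda_i$ rejects at level $\alpha\omega_i$.}

\medskip
\textbf{Theorem 5.} \emph{In this setting: i) for any codes, the
Type I error of $\mathbf T$ is at most $\alpha$; ii) if the codes
are universal, the partitions discriminate and the sampling is
balanced, then $\mathbf T$ eventually rejects under every
alternative.}

\section{The Counterexamples}

In this section $m\ge1$. We show that the changes made in Theorems
3 and 4 are necessary.

\subsection{The level of the original independence test}

Let $u_0,u_1,\ldots$ be independent fair bits, and let
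$x_i=(u_i,u_{i-1})$. This is a stationary ergodic source of order
1. Given the past, the first coordinate of the next letter is a
fair bit and the second is a constant. So $H_0^{ind}$ is true.

Suppose that a kernel of the form
$q_1(a^{(1)}|v^{(1)})\,q_2(a^{(2)}|v^{(2)})$ governed this source.
Taking $v=x_1\ldots x_m$, we would get
$q_2(u_m|u_0\ldots u_{m-1})=1$ for both values of $u_m$, which is
impossible. The proof of Theorem 3 identifies $T^{ind}$ with $T(K)$
for the set $K$ of such kernels. By the Main Theorem, the Type I
error of $T^{ind}$ tends to 1 for every universal code. This
contradicts Theorem 3 i) of \cite{RA}. The proof there treats the
law of the sample as the product of the laws of its coordinates,
which does not follow from $H_0^{ind}$.

\subsection{The consistency of homogeneity tests}

Let $A=\{0,1\}$ and $l=2$. Let $\tau_1$ generate only zeros and
$\tau_2$ only ones. These are different sources in $M_m(A)$. Their
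sample has $h_m^*(x)=0$, so $T^{hom}$ always accepts, contrary to
Theorem 4 ii) of \cite{RA}.

A different statistic would not help. Suppose that a test of level
$\alpha$, possibly randomized, rejects this sample with probability
$\beta$. Let both words come from the stationary binary chain that
changes its state with probability $\varepsilon\in(0,1)$. Then
$H_0^{hom}$ holds and the same sample has probability
$(1-\varepsilon)^{t-2}/4$. Letting $\varepsilon\to0$ gives
$\beta\le4\alpha$. So for $\alpha<1/4$ the Type II error cannot
tend to 0. This impossibility for ergodic Markov chains is known;
see D.~Ryabko \cite[Section 5.3.2]{DR2}.

\section{Conclusion}

The four consistency proofs of \cite{RA} rest on the
Shannon--McMillan--Breiman theorem and on four strict inequalities:
positivity of a divergence rate, $h_m>h_\infty$ outside $M_m(A)$,
strict subadditivity of entropy, and strict concavity of entropy.
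Here their work is done by Lemma 2, one convergent subsequence and
one application of (\ref{gibbs}). Several samples and positive
memory need no separate treatment. If universality is defined by
$|\varphi(x_1\ldots x_n)|/n\to\inf_kh_k(\tau)$ with probability 1,
as in \cite{D}, then (\ref{key}) below follows at once from
(\ref{small}), and Lemma 2 can be omitted too.

The test (\ref{test}) compares a subprobability with a maximized
null likelihood, which is also the principle of universal inference
\cite{WRB}. Closed null hypotheses have been studied with other
tests. D.~Ryabko \cite{DR1} gives topological criteria for the
existence of consistent tests for ergodic processes. Sethi et al.\
\cite{Se} construct asymptotically optimal sequential tests of a
compact set of transition matrices against Markov alternatives. The
Main Theorem concerns the particular test (\ref{test}), with an
arbitrary universal code.

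\section{Appendix. Proofs}

\textit{Proof} of Lemma 1. Sum the inequality $P(x)<\alpha Q(x)$
over the points at which it holds. \hfill$\square$

\medskip
\textit{Proof} of Lemma 2. By (\ref{small}), it suffices to treat
one source $\tau$ and one $k$. For $n>k$ the formula
\[
Q(x_1\ldots x_n)=\tau(x_1\ldots x_k)
\prod_{i=k+1}^n\tau(x_i|x_{i-k}\ldots x_{i-1})
\]
defines a distribution on $A^n$. By Lemma 1 with $\alpha=n^{-2}$
and the Borel--Cantelli lemma, with probability 1 we have
$\tau(x_1\ldots x_n)\ge n^{-2}Q(x_1\ldots x_n)$ for all large $n$.
Also, with probability 1 no word of probability zero occurs, so
(\ref{erg}) gives $-\log Q(x_1\ldots x_n)=n\,h_k(\tau)+o(n)$.
\hfill$\square$

\medskip
\textit{Proof} of the Main Theorem. i) If $q\in K$ governs all the
sources, then $P(x)\le q[x]$ by (\ref{gov}). Hence rejection
implies $P(x)<\alpha\,2^{-|\varphi(x)|}$. By (\ref{kraft}) and
Lemma 1, this event has probability at most $\alpha$.

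ii) By (\ref{univ}) and Lemma 2, with probability 1
\begin{equation}\label{key}
|\varphi(x)|\le\sum_jt_j\,h_k(\tau_j)+o(t)
\quad\mbox{for every }k.
\end{equation}
Fix an outcome for which (\ref{key}) holds and all $l$ sequences
satisfy (\ref{erg}). Suppose that the test accepts infinitely
often. We shall find a kernel in $K$ that governs all the sources.

For each accepted sample, let $\hat q\in K$ attain the maximum in
(\ref{test}). By compactness, along a subsequence of the accepted
samples we have $\hat q\to q\in K$ and $t_j/t\to w_j$ for all $j$.

Fix $k\ge m$, and let $I$ be the set of triples $(j,v,a)$ with
$v\in A^k$, $a\in A$ and $w_j\tau_j(va)>0$. Each occurrence of $va$
in $x^j$ contributes its own factor $\hat q(a|v)$ to $\hat q[x]$,
and all factors are at most 1. Using this, then (\ref{test}), and
then (\ref{key}), we obtain
\begin{align*}
\sum_I\frac{\nu_{x^j}(va)}{t}\log\frac1{\hat q(a|v)}
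&\le\frac{-\log\hat q[x]}{t}
\le\frac{|\varphi(x)|+\log(1/\alpha)}{t}\\
&\le\sum_Iw_j\tau_j(va)\log\frac1{\tau_j(a|v)}+o(1).
\end{align*}
On $I$ we have $t_j\to\infty$, so
$\nu_{x^j}(va)/t\to w_j\tau_j(va)>0$ by (\ref{erg}). The terms on
the left are nonnegative and their sum is bounded, so $q(a|v)>0$ on
$I$. Passing to the limit gives
\[
\sum_{j,v:\ w_j\tau_j(v)>0}w_j\,\tau_j(v)\,
D\big(\tau_j(\cdot|v)\,\|\,q(\cdot|v)\big)\le0 .
\]
By (\ref{gibbs}), $\tau_j(\cdot|v)=q(\cdot|v)$ in every term. Since
$k\ge m$ was arbitrary, and (\ref{gov}) is trivial for words of
probability zero, $q$ governs every $\tau_j$ with $w_j>0$. The
sampling is balanced, so each of the $l$ sources equals such a
$\tau_j$. Thus $q$ governs all of them, contrary to the assumption.
\hfill$\square$

\medskip
\textit{Proof} of Lemma 3. By (\ref{gov}), conditioning $\tau$ and
$\sigma$ on the initial word $v$ gives the same measure. Under this
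measure, by (\ref{erg}), the frequency of any word $u$ converges
almost surely both to $\tau(u)$ and to $\sigma(u)$.
\hfill$\square$

\medskip
\textit{Proof} of Theorem 1. Part i) is Lemma 1 with $P=\pi$ and
$Q=2^{-|\varphi|}$. For ii), let $q$ be a kernel of some order $m$
that governs $\pi$. Since $\pi(x)\le q[x]$, the test $T^{id}$
rejects whenever $T(\{q\})$ does. So the Main Theorem applies if
$q$ does not govern $\tau$. If $q$ does govern $\tau$, then by
Lemma 3 every $v\in A^m$ with $\tau(v)>0$ has $\pi(v)=0$. With
probability 1 we then have $\pi(x)=0$ as soon as some $t_j\ge m$,
and the test rejects. \hfill$\square$

\medskip
\textit{Proof} of Theorem 2. By (\ref{ml}), $T^{SI}=T(K^{all})$,
and the Main Theorem applies. \hfill$\square$

\medskip
\textit{Proof} of Theorem 3. Let $\hat K$ and $K\subset\hat K$
consist of the kernels of the forms
\[
\prod_{i=1}^dq_i(a^{(i)}|v)\qquad\mbox{and}\qquad
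\prod_{i=1}^dq_i(a^{(i)}|v^{(i)}),
\]
respectively. Both sets are continuous images of products of
simplices, so they are closed. In both cases $q[x]$ splits into $d$
factors, which are maximized separately as in (\ref{ml}). This
turns (\ref{test}) into (\ref{ind2}) for $\hat K$ and into
(\ref{ind}) for $K$. Thus $\hat T^{ind}=T(\hat K)$ and
$T^{ind}=T(K)$.

A source in $M_m(A)$ satisfies $H_0^{ind}$ exactly when a kernel
from $\hat K$ governs it. If its coordinate processes are
independent and Markov of order at most $m$, then the product of
their kernels lies in $K$ and governs it. Both parts now follow
from the Main Theorem. \hfill$\square$

\medskip
\textit{Proof} of Theorem 4. By (\ref{ml}), $T^{hom}=T(K^{all})$
with word by word encoding. The Main Theorem gives i) and the two
cases of ii). The sufficient condition for the first case is Lemma
3. For $m=0$ the common word is the empty one. \hfill$\square$

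\medskip
\textit{Proof} of Theorem 5. Replacing letters by cells preserves
stationarity, ergodicity, the i.i.d. property, balance and each of
the null hypotheses. By Theorems 1--4 with $m=0$, the Type I error
is therefore at most $\sum_i\alpha\omega_i=\alpha$. Under an
alternative, choose $i$ for which it remains an alternative. By the
same theorems the $i$th test eventually rejects, and hence so does
$\mathbf T$. \hfill$\square$

\end{document}
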